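\documentclass[onecolumn,pre]{revtex4}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\artanh}{\operatorname{artanh}}
\newcommand{\prf}{\noindent\emph{Proof.} }
\newcommand{\done}{\hfill$\square$\medskip}

\begin{document}

\title{Variance of transmitted power and decay of energy\\
in passive structures with a random source and receiver}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study how the decay of energy in a linear passive structure restricts
the fluctuations of the power transmitted through it. The structure has
finitely many modes, with arbitrary frequencies, shapes and losses. The
source and receiver are independent isotropic Gaussian vectors. For time
reversal invariance and real probes, in a band containing all but a
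vanishing fraction of the mean power, the relative variance is at least
$\max\{1+16t_s/3t_H,\ 28t_s/3t_H-1\}$, where $t_s$ is the mean storage
time and $t_H$ the Heisenberg time. Matched waveguides attain this value in
the limit of many modes whenever $t_s\ge t_H/2$ or $t_H/2t_s$ is an integer.
The proof uses a sharp inequality for the resolvent of a dissipative matrix,
which for complex probes also bounds the Laplace transform of the whole power
distribution. For ergodic time reversal invariant structures, starting from
the published $\sigma$-model integrals, we show that the mean square power
lies between $0.99$ and $1.15$ times an explicit linear functional of the
decay curve, for any number and strength of loss channels. In that model the
naive modal theory cannot overestimate the mean square power by more than
about one percent, apart from the error in its decay curve.
\end{abstract}

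\maketitle

\section{Introduction}

The power $T$ transmitted between two points of a reverberant body varies
erratically with frequency. The usual measure of this is the relative
variance $V=\langle T^2\rangle/\langle T\rangle^2-1$. Classical estimates of
$V$ expand the response in real modes \cite{Lyon}, with level correlations
later taken from the Gaussian orthogonal ensemble (GOE) \cite{Weaver}.
Lobkis, Weaver and Rozhkov inferred a distribution of modal widths from the
measured decay of energy. The resulting ``naive'' theory exceeded their
ultrasonic measurements of $V$ by 20--30\% \cite{LWR,KSW}.

Rozhkov, Fyodorov and Weaver \cite{RFW} replaced the modal sum by the
supersymmetric $\sigma$-model \cite{VWZ,Efetov} and obtained the first two
moments of $T$ for a GOE structure with any set of loss channels (see also
\cite{DB}). They suggested that a few strong dampers on a uniform background
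might account for the discrepancy, and attributed the failure of the naive
theory in part to its use of real modes. A direct test was not possible,
because the channel couplings had not been measured. Entire distributions
of powers and cross sections are now known in several settings
\cite{GUE,Kumar,FS}. These results, too, presuppose a random matrix ensemble
and known couplings.

An experiment more readily supplies the decay curve and the modal density.
We ask what these data alone imply about the fluctuations.

Our main result does not assume ergodicity. Let $t_s$ be the area under the
normalized decay curve and $t_H$ the Heisenberg time. Consider any passive
structure with finitely many modes and time reversal invariance (TRI), probed
by a real Gaussian source and receiver. We prove that
\begin{equation}
V\ \ge\ \max\Big\{1+\frac{16}{3}\frac{t_s}{t_H},\
\frac{28}{3}\frac{t_s}{t_H}-1\Big\},
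\label{intro}
\end{equation}
up to an explicit correction that vanishes with the fraction of mean power
outside the band of observation. Both constants are best possible. For
comparison, a uniformly damped GOE structure has $V\simeq1+12t_s/t_H$ at
$t_s\ll t_H$ and $V\simeq18t_s/t_H$ at $t_s\gg t_H$. The extremal structures
are waveguides with a matched termination. For complex probes, and integer
$t_H/2t_s$, they also minimize the Laplace transform of the distribution of
$T$ at every positive argument.

Behind Eq.~(\ref{intro}) is a two-sided bound for the frequency integral of
$\ln\det(1+s^2G^\dagger G)$, where $G$ is the resolvent. Expressing such
integrals through a Riccati equation is standard in control theory
\cite{Riccati}. The closest sharp inequalities known to us concern operator
norms. They are Wei's bound on a contraction semigroup in terms of its
resolvent \cite{Wei}, and the extremal resolvent estimates of
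Ref.~\cite{SZ}. They do not yield the frequency averaged traces needed here.

Our second result concerns the ergodic model, and takes the integral formulas
of Ref.~\cite{RFW} as its starting point. In that model the decay curve fixes
the mean square power to within the factors $0.99$ and $1.15$, by a formula
with no adjustable parameter. It follows that a naive theory which reproduces
the decay curve cannot appreciably overestimate the fluctuations.

Section II treats arbitrary passive structures and Section III ergodic ones.
In Section IV we compare with the naive theory, and Section V is a summary.
Three elementary estimates are left to the Appendix.

\section{Bounds for an arbitrary passive structure}

\subsection{The system}

A \emph{passive structure} is an $N\times N$ matrix $H-i\Gamma$ without real
eigenvalues, where $H$ is Hermitian and $\Gamma\ge0$. It has TRI if $H$ and
$\Gamma$ are real. We put
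\[
G(\omega)=(\omega-H+i\Gamma)^{-1},\qquad A=G^\dagger G,\qquad
K=-iH-\Gamma,\qquad U(t)=e^{tK},
\]
and write $\tr=N^{-1}\Tr$. The matrix $K$ is stable (its eigenvalues have
negative real parts), and $\|U(t)\|\le1$ for $t\ge0$. The decay curve and
the mean storage time are
\[
E(t)=\tr U^\dagger(t)U(t),\qquad t_s=\int_0^\infty E(t)\,dt .
\]

The transmitted power is $T=|u^\dagger G(\omega)v|^2$. The $2N$ components of
the probes $u,v$ are independent centered Gaussians of unit variance, either
all real or all circular complex. The mean square impulse response is then
$NE(t)$.

Fix a bounded frequency interval $I$ and put $t_H=2\pi N/|I|$. Brackets
$\langle\cdot\rangle$ denote the average over the probes and over
$\omega\in I$. The fraction of mean power that falls outside the band is
\[
\delta=\int_{\mathbb R\setminus I}\Tr A\,d\omega\Big/
\int_{\mathbb R}\Tr A\,d\omega .
\]

\subsection{Basic definitions and identities}

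Let $Z=-i\omega-K$, so that $Z^{-1}=iG=\int_0^\infty e^{i\omega t}U(t)\,dt$.
Parseval's formula gives $\int\tr A\,d\omega/2\pi=t_s$, and therefore
\begin{equation}
\langle T\rangle=(1-\delta)\,t_Ht_s .
\label{mean}
\end{equation}
We use two consequences of passivity. First,
$(Z+\eta)(Z+\eta)^\dagger=ZZ^\dagger+2\eta\Gamma+\eta^2$, so for $\eta>0$
\begin{equation}
A(\omega+i\eta)\le A(\omega),\qquad A(\omega+i\eta)\le\eta^{-2}.
\label{shift}
\end{equation}
Second, the decay curve is convex (cf.~\cite{SS}):
\begin{equation}
E''(t)=4\tr(\Gamma U\Gamma U^\dagger)\ge0 .
\label{convex}
\end{equation}

With TRI the matrix $G$ is symmetric. For real probes the average of $T^2$
over $u$ is then $2(v^TAv)^2+|v^TG^2v|^2$. Wick's theorem for $v$ gives
\begin{equation}
\langle T^2\rangle=t_H\,(2J_1+2J_2+4J_3+J_4),
\label{wick}
\end{equation}
where $J_1,\dots,J_4$ are the integrals over $I$, with weight
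$d\omega/2\pi N$, of
\[
(\Tr A)^2,\qquad \Tr A^2,\qquad \|G^2\|_2^2,\qquad |\Tr G^2|^2,
\]
respectively. Here $\|\cdot\|_2$ is the Hilbert--Schmidt norm. Since
$\|G^2\|_2^2=\Tr(G^\dagger G\,GG^\dagger)$, the Cauchy--Schwarz inequality
gives $J_2\ge J_3$.

\subsection{Bounding the generating function}

For $s>0$ define
\[
F(s)=\frac1{2\pi N}\int_{-\infty}^\infty\ln\det\big[1+s^2A(\omega)\big]\,d\omega .
\]

\begin{theorem}
For every passive structure, with or without TRI, and every $s>0$,
\begin{equation}
s^2\int_0^\infty\frac{E(t)\,dt}{\cosh^2 st}\ \le\ F(s)\ \le\
\frac{\ln\cosh(2t_ss)}{2t_s}.
\label{det}
\end{equation}
\end{theorem}

\prf We may assume $\Gamma>0$. Indeed, adding $\eta$ to $\Gamma$ replaces
$A(\omega)$ by $A(\omega+i\eta)$ and $E$ by $e^{-2\eta t}E$. By
Eq.~(\ref{shift}) and dominated convergence we can let $\eta\to0$ at the end.

\emph{Step 1: factorization.} By the existence theorem for the linear
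quadratic regulator \cite{Riccati}, the equation
\begin{equation}
K^\dagger p+pK=-s(1-p^2)
\label{ric}
\end{equation}
has a solution $p>0$ for which $K_s=K-sp$ is stable. If $x$ is a unit
eigenvector of $p$ with eigenvalue $\lambda$, then
$s(1-\lambda^2)=2\lambda\,x^\dagger\Gamma x>0$. Hence $0<p<1$.
Equation~(\ref{ric}) is equivalent to
\begin{equation}
Z^\dagger Z+s^2=(Z+sp)^\dagger(Z+sp).
\label{fact}
\end{equation}
Thus $\det(1+s^2A)=|\det(i\omega+K_s)/\det(i\omega+K)|^2$. For $k,k'$ in the
left half plane, with symmetric limits of integration,
\[
\int\ln\Big|\frac{i\omega+k'}{i\omega+k}\Big|^2\frac{d\omega}{2\pi}
=\operatorname{Re}(k-k').
\]
Summing over the eigenvalues of $K$ and $K_s$, we find $F(s)=s\tr p$.

\emph{Step 2: the lower bound.} The matrix
$R(t)=2U^\dagger\Gamma U=-(U^\dagger U)'$ is positive and
$\int_0^\infty R\,dt=1$. Let
\[
p_0=s\int_0^\infty\frac{U^\dagger U}{\cosh^2st}\,dt
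=\int_0^\infty\tanh(st)\,R\,dt .
\]
Expanding $\int(\tanh st-p_0)R\,(\tanh st-p_0)\,dt\ge0$ gives Kadison's
inequality \cite{Kadison} in the form $\int\tanh^2(st)R\,dt\ge p_0^2$. Hence
\[
K^\dagger p_0+p_0K=-s\int_0^\infty\frac{R\,dt}{\cosh^2st}\ge-s(1-p_0^2).
\]
Subtracting this from Eq.~(\ref{ric}) gives
$K_s^\dagger(p-p_0)+(p-p_0)K_s\le-s(p-p_0)^2\le0$. Since $K_s$ is stable,
$p\ge p_0$. Taking the trace proves the left inequality in Eq.~(\ref{det}).

\emph{Step 3: a trace inequality.} We claim that
\begin{equation}
\tr\artanh p\le s\,t_s .
\label{art}
\end{equation}
Put $p_t=U^\dagger pU$ and $\Delta_t=U^\dagger(1-p^2)U$. Then $0\le p_t<1$ and
$dp_t/dt=-s\Delta_t$. Because $U$ is a contraction,
$p_t^2\le U^\dagger p^2U$, so that
\[
0\le\Delta_t\le U^\dagger U-p_t^2\le1-p_t^2 .
\]
It follows that
\[
-\frac1s\frac{d}{dt}\tr\artanh p_t
=\tr\Delta_t+\tr\Big[\frac{p_t^2}{1-p_t^2}\Delta_t\Big]
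\le\tr\Delta_t+\tr p_t^2\le E(t).
\]
Integration over $t>0$ gives Eq.~(\ref{art}).

\emph{Step 4: the upper bound.} Replacing $K$ by $K^\dagger$ changes neither
$F$ nor $E$. Let $\tilde p$ be the corresponding solution of
Eq.~(\ref{ric}). It also obeys Eq.~(\ref{art}), and
$K^\dagger\tilde p^{-1}+\tilde p^{-1}K=s(1-\tilde p^{-2})$. The matrix
$C=p+\tilde p^{-1}$ therefore satisfies $CK_s+K_s^\dagger C=-sC^2$, that is,
$K_sC^{-1}+C^{-1}K_s^\dagger=-s$. By Parseval's formula and Eq.~(\ref{fact}),
\[
C^{-1}=s\int_0^\infty e^{tK_s}e^{tK_s^\dagger}dt
=s\int(Z^\dagger Z+s^2)^{-1}\frac{d\omega}{2\pi}.
\]
Differentiating the definition of $F$ now gives
$F'(s)=2\tr(p+\tilde p^{-1})^{-1}$. The same holds with $p$ and $\tilde p$
exchanged. The mean of the two expressions is
\[
F'(s)=\tr\big[(p+\tilde p)(1+p\tilde p)^{-1}\big].
\]
Now put
\[
\Omega=(1-p)^{-1}(1+p)(1+\tilde p)(1-\tilde p)^{-1}.
\]
This is a product of two Hermitian matrices greater than $1$, so its
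eigenvalues are $e^{2\theta_j}$ with $\theta_j\ge0$. We have
\[
\Omega-1=2(1-p)^{-1}(p+\tilde p)(1-\tilde p)^{-1},\qquad
\Omega+1=2(1-p)^{-1}(1+p\tilde p)(1-\tilde p)^{-1}.
\]
Consequently $F'(s)=\tr[(\Omega-1)(\Omega+1)^{-1}]=N^{-1}\sum_j\tanh\theta_j$.
Taking the determinant of $\Omega$ and using Eq.~(\ref{art}),
\[
N^{-1}\sum_j\theta_j=\tr\artanh p+\tr\artanh\tilde p\le2st_s .
\]
Since $\tanh$ is increasing and concave on $[0,\infty)$, we get
$F'(s)\le\tanh(2t_ss)$. Integration from $F(0)=0$ finishes the proof. \done

\begin{corollary}
For every passive structure with complex probes, every band $I$, and every
$z>0$,
\begin{equation}
\langle e^{-zT}\rangle\ \ge\ \int_0^\infty e^{-\xi}
\Big[\cosh\big(2t_s\sqrt{z\xi}\big)\Big]^{-t_H/2t_s}d\xi .
\label{laplace}
\end{equation}
\end{corollary}

\prf At fixed $\omega$, $T$ has the law of $\xi\,v^\dagger Av$, where $\xi$ is
an independent exponential variable of mean one. The average of $e^{-zT}$
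over $v$ is $1/\det(1+z\xi A)$. By Jensen's inequality its mean over $I$ is at
least $\exp[-t_HF(\sqrt{z\xi})]$. Now apply Theorem 1. \done

Integrating over $z$ gives upper bounds for the logarithmic mean
$\langle\ln(1+zT)\rangle$ and for $\langle T^\alpha\rangle$ with $0<\alpha<1$.

\subsection{Bounding the mean square power}

\begin{theorem}
Consider a passive structure with TRI, real probes, and any band $I$. Put
$\sigma=(1-3\delta^{1/3})\,t_s/t_H$. Then
\begin{equation}
V\ \ge\ \max\Big\{1+\frac{16}{3}\sigma,\ \frac{28}{3}\sigma-1\Big\}.
\label{floor}
\end{equation}
In addition, for every $\eta>0$,
\begin{equation}
V\ \ge\ 1+\frac{6}{t_Ht_s^2\eta^2}
\Big[\int_0^\infty(1-e^{-\eta t})^2E(t)\,dt-\delta\,t_s\Big].
\label{curve}
\end{equation}
\end{theorem}

\prf Write $L=2t_s$ and $c=1-3\delta^{1/3}$. We show that
\begin{equation}
J_1\ge cL^3/4,\qquad J_2\ge cL^3/6,\qquad J_3\ge cL^3/12 .
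\label{three}
\end{equation}

\emph{The term $J_2$.} Since $\ln(1+x)\ge x-x^2/2$ for $x\ge0$, we have
$F(s)\ge s^2(1-\delta)t_s-s^4J_2/2$. The product formula for $\cosh$ gives
$\ln\cosh x\le x^2/2-x^4/12+x^6/45$ for all real $x$. With $x=sL$, Theorem 1
therefore implies
\[
J_2\ge\frac{L^3}{6}\Big(1-\frac{4x^2}{15}-\frac{6\delta}{x^2}\Big).
\]
Choose $x^2=5\delta^{1/2}$ and use $\delta^{1/2}\le\delta^{1/3}$.

\emph{The term $J_3$.} We have
$G(\omega)-G(\omega+i\eta)=i\eta\,G(\omega+i\eta)G(\omega)$. By
Eq.~(\ref{shift}), the squared Hilbert--Schmidt norm of this matrix is at most
$\eta^2\|G^2\|_2^2$, and also at most $\Tr A$. Use the first bound in $I$ and
the second outside. Parseval's formula gives
\begin{equation}
\eta^2J_3+\delta\,t_s\ge\int_0^\infty(1-e^{-\eta t})^2E(t)\,dt .
\label{J3}
\end{equation}
The difference $E(t)-(1-t/L)_+$ has integral zero. It vanishes at $t=0$, is
convex on $[0,L]$, and is positive for $t\ge L$. It thus changes sign once,
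from negative to positive. As the weight in Eq.~(\ref{J3}) is increasing, we
may replace $E$ there by $(1-t/L)_+$. Using $(1-e^{-y})^2\ge y^2-y^3$ and
setting $x=\eta L$, we obtain
\[
J_3\ge\frac{L^3}{12}\Big(1-\frac{3x}{5}-\frac{6\delta}{x^2}\Big).
\]
Choose $x=3\delta^{1/3}$.

\emph{The term $J_1$.} We may suppose $\delta<1/27$, since otherwise $c\le0$.
Let
\[
D=i(G-G^\dagger)=2G^\dagger\Gamma G\ge0,\qquad
X=\int_0^\infty U^\dagger U\,dt,\qquad Y=\int_0^\infty UU^\dagger dt .
\]
From $Z^\dagger X+XZ=1$ we get $A=XZ^{-1}+(Z^{-1})^\dagger X$, so
$\Tr A=\Tr XD$. In the same way $\Tr A=\Tr YD$. Put $\Lambda=X+Y$. Parseval's
formula gives $\Lambda=\int D^2d\omega/2\pi$. Let $\Lambda_I\le\Lambda$ be the
same integral restricted to $I$. At each frequency
\[
\Tr\Lambda D^2\le\|D\|\Tr\Lambda D\le2\|D\|_2\Tr A .
\]
Integrate over $I$ and apply the Cauchy--Schwarz inequality:
\[
(\tr\Lambda_I)^2\le\tr\Lambda_I^2\le\tr\Lambda\Lambda_I
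\le2\,(J_1\tr\Lambda_I)^{1/2}.
\]
Thus $J_1\ge(\tr\Lambda_I)^3/4$. Since $\tr\Lambda=L$ and
$\|D\|_2^2\le4\Tr A$, we have $\tr\Lambda_I\ge L(1-2\delta)$. Finally
$(1-2\delta)^3\ge1-6\delta\ge c$. This proves Eq.~(\ref{three}).

By Eqs.~(\ref{mean}) and (\ref{wick}), and because
$t_HJ_1\ge\langle T\rangle^2$,
\[
1+V\ge\max\Big\{2,\frac{2J_1}{t_Ht_s^2}\Big\}+\frac{2J_2+4J_3}{t_Ht_s^2}.
\]
Inserting Eq.~(\ref{three}) gives Eq.~(\ref{floor}). Inserting $J_2\ge J_3$
and Eq.~(\ref{J3}) gives Eq.~(\ref{curve}). \done

If $\delta\to0$ at a fixed decay curve and fixed $t_H$, and then $\eta\to0$,
the right side of Eq.~(\ref{curve}) becomes $1+6\int t^2E\,dt/(t_Ht_s^2)$. For
exponential decay this is $1+12t_s/t_H$, the GOE value at large modal overlap
\cite{Weaver}. To that order no other level statistics give a smaller
variance.

\subsection{Special case of matched waveguides. Sharpness of the bounds}

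\begin{theorem}
Let $\sigma_0\ge1/2$, or let $\sigma_0=1/(2M)$ with $M$ a positive integer.
There are passive structures with TRI and bands, with $N\to\infty$,
$\delta\to0$ and $t_s/t_H\to\sigma_0$, for which Eq.~(\ref{floor}) and the
upper bound in Eq.~(\ref{det}) become equalities in the limit. For
$\sigma_0=1/(2M)$ so does Eq.~(\ref{laplace}).
\end{theorem}

\prf Fix $L>0$. Put $\omega_j=2\pi j/L$ for $j=1,\dots,n$, and
$\gamma=\sqrt n/L$. By the Hermite--Biehler theorem there are real $h_k,w_k$
with
\[
\prod_j(\omega-\omega_j+i\gamma)=\prod_k(\omega-h_k)
\Big[1+i\sum_k\frac{w_k^2}{\omega-h_k}\Big].
\]
The structure $H=\operatorname{diag}(h_k)$, $\Gamma=ww^T$ then has the
eigenvalues $\omega_j-i\gamma$. Its reflection amplitude
\[
S(\omega)=1-2iw^TGw=\prod_j\frac{\omega-\omega_j-i\gamma}{\omega-\omega_j+i\gamma}
\]
has unit modulus and phase derivative $Q=2\gamma\sum_j\ell_j$, where
$\ell_j=[(\omega-\omega_j)^2+\gamma^2]^{-1}$. Comparison of the sum with an
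integral gives $Q\le L+2/\gamma$. Also $|Q'|\le Q/\gamma$ and
$\int Q\,d\omega=2\pi n$, of which only $o(n)$ comes from outside
$I_0=[0,2\pi n/L]$. Hence $Q\to L$ on all but a vanishing fraction of $I_0$.
The structure acts as a pure delay $L$, like a waveguide with one reflecting
end and one matched end.

We have $(Z\pm s)^\dagger(Z\pm s)=Z^\dagger Z+s^2\pm2sww^T$, and a determinant
is affine along a direction of rank one. Therefore
\begin{equation}
\det(1+s^2A)=\frac12\sum_\pm\prod_j\big[1+(s^2\pm2s\gamma)\ell_j\big]
=\cosh(sQ)+o(1).
\label{guide}
\end{equation}
The last step is uniform in $\omega$ and in bounded complex $s$, because
$\gamma\ell_j\le1/\gamma$ and $\sum_j\ell_j=Q/2\gamma$. Comparing
coefficients, we find uniformly in $\omega$
\[
\Tr A=Q^2/2+o(1),\qquad \Tr A^2=Q^4/6+o(1),
\]
together with the exact bound $\Tr A\le Q^2/2+Q/2\gamma$.

For a band $I\supset I_0$ of length $O(n)$ it follows that $\delta\to0$,
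$t_s\to L/2$, $J_1\to L^3/4$ and $J_2\to L^3/6$. Equation~(\ref{guide}) also
gives $F(s)\to L^{-1}\ln\cosh sL$. Since $|\Tr G^2|\le Q/2\gamma$, we have
$J_4\to0$. Finally, Eq.~(\ref{convex}) reads $nE''=4|w^TUw|^2$, and Parseval's
formula gives
\[
J_3\le\int_0^\infty t^2E\,dt=\frac1{12}\int_0^\infty t^4E''dt
=\int\frac{|S''|^2\,d\omega}{24\pi n}
=\int\frac{(Q^4+Q'^2)\,d\omega}{24\pi n}\ \longrightarrow\ \frac{L^3}{12}.
\]

For $\sigma_0\ge1/2$ take $|I|=2\sigma_0|I_0|$. Then $t_H=L/2\sigma_0$ and
$1+V\to28\sigma_0/3$. For $\sigma_0=1/(2M)$ take $I=I_0$ and the direct sum of
$M$ copies. Then $t_H=ML$, the terms $J_1,J_4$ are multiplied by $M$, and
$t_s,J_2,J_3,F$ are unchanged. This gives $V\to1+8/(3M)=1+16\sigma_0/3$. The
determinant tends to $\cosh^M(sL)$ on all but a vanishing fraction of $I_0$,
which gives equality in Eq.~(\ref{laplace}). \done

\section{Mean square power in ergodic structures}

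We now take $H$ from the GOE with $N\to\infty$. There is uniform damping
$\epsilon\ge0$, and there are $M$ loss channels with couplings $g_c\ge1$. An
overbar denotes the ensemble average. We use the following result of
Ref.~\cite{RFW}, without rederiving it. In suitable units of power,
\begin{equation}
\overline T=\frac14\int F_1\Pi\,d\mu,\qquad
\overline{T^2}=\frac1{16}\int F_2\Pi\,d\mu ,
\label{rfw}
\end{equation}
where the integrals run over $\lambda_1,\lambda_2>1$ and $|\lambda|<1$, and
\begin{align*}
d\mu&=\frac{(1-\lambda^2)\,d\lambda\,d\lambda_1d\lambda_2}
{(\lambda_1^2+\lambda_2^2+\lambda^2-2\lambda\lambda_1\lambda_2-1)^2},\\
F_1&=1-\lambda^2-\lambda_1^2-\lambda_2^2+2\lambda_1^2\lambda_2^2,\\
F_2&=2(1-\lambda_1^2-\lambda_2^2-2\lambda\lambda_1\lambda_2+3\lambda_1^2\lambda_2^2)^2,\\
\Pi&=e^{-\epsilon(\lambda_1\lambda_2-\lambda)}\prod_{c=1}^M
\frac{g_c+\lambda}{\sqrt{g_c^2+2g_c\lambda_1\lambda_2+\lambda_1^2+\lambda_2^2-1}}.
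\end{align*}

We change variables by
\[
\lambda_1\lambda_2=1+2m,\qquad(\lambda_1^2-1)(\lambda_2^2-1)=4m^2\zeta,\qquad
\lambda=1-2r,\qquad\tau=m+r .
\]
At fixed $\tau$ the pair $(m,\zeta)$ covers the rectangle
$(\tau-1)_+<m<\tau$, $0<\zeta<1$ twice. Adding the two sheets, we get
$d\mu=2\,d\nu_\tau\,d\tau$, $F_1=2q$ and $F_2=8(2\tau^2+q)^2$, where
\[
d\nu_\tau=\frac{r(1-r)\,m\,dm\,d\zeta}
{2(\tau^2-m^2\zeta)^2\sqrt{(1-\zeta)[(1+m)^2-m^2\zeta]}},\qquad
q=2\tau(1-\tau+2m)+2m^2\zeta .
\]
With $\kappa_c=2/(1+g_c)$ the loss factor becomes
\begin{equation}
\Pi=e^{-2\epsilon\tau}\prod_c\Big(1-\frac{\kappa_c\tau}{1+\kappa_cm}\Big)
\Big[1-\zeta\Big(\frac{\kappa_cm}{1+\kappa_cm}\Big)^2\Big]^{-1/2}.
\label{Pi}
\end{equation}
The variable $\tau$ is conjugate to the uniform decay rate $2\epsilon$. It is
the time in units of $t_H$, and the decay curve of the model is
\cite{RFW,LRW}
\[
E(\tau)=\int q\,\Pi\,d\nu_\tau,\qquad \overline T=\int_0^\infty E\,d\tau .
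\]

We need three known integrals:
\begin{equation}
\int q\,d\nu_\tau=1,\qquad \int(2\tau^2+q)^2d\nu_\tau=W(\tau),\qquad
4\tau^2\!\int d\nu_\tau=1-b(\tau).
\label{known}
\end{equation}
The first two are the inverse Laplace transforms of the results for uniform
damping in Sec.~II\,E of Ref.~\cite{RFW}. The third is Efetov's
representation of the GOE two-level function \cite{Efetov}. The form factor
$b(\tau)$ equals $1-2\tau+\tau\ln(1+2\tau)$ for $\tau\le1$ and
$\tau\ln\frac{2\tau+1}{2\tau-1}-1$ for $\tau\ge1$, and
\begin{equation}
W(\tau)=9\tau^2+2\tau-\tau^2b(\tau)-4\beta(\tau),\qquad
\beta(\tau)=\int_0^\tau(\tau-t)\,b(t)\,dt .
\label{W}
\end{equation}

\begin{theorem}
In the model (\ref{rfw}), for every $\epsilon$, $M$ and $g_1,\dots,g_M$,
\begin{equation}
0.99\int_0^\infty W(\tau)E(\tau)\,d\tau\ \le\ \overline{T^2}\ \le\
1.15\int_0^\infty W(\tau)E(\tau)\,d\tau .
\label{law}
\end{equation}
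The three expressions are finite or infinite together.
\end{theorem}

\prf We use the FKG inequality in the following form \cite{FKG}. If the
logarithm of a positive probability density on a rectangle has a nonnegative
mixed second derivative, then any two functions increasing in both variables
have nonnegative covariance.

The probability measure $q\,d\nu_\tau$ has this property. Apart from factors
depending on one variable only, its density is the product of
\[
(1-m^2\zeta/\tau^2)^{-2},\qquad[1-m^2\zeta/(1+m)^2]^{-1/2},\qquad q .
\]
For the first two factors, expand the logarithm in powers of $\zeta$. Every
coefficient increases with $m$. For the third,
$\partial_\zeta\ln q=[\zeta+\tau(1-\tau+2m)/m^2]^{-1}$, which increases with
$m$ because $1-\tau+m>0$. Both $q$ and, by Eq.~(\ref{Pi}), $\Pi$ increase in
$m$ and in $\zeta$.

Put $k=q-2\tau^2$, with positive and negative parts $k_\pm$. Then
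$(2\tau^2+q)^2=8\tau^2q+k^2$, and $k_+^2/q$ is an increasing function of $q$.
Dropping $k_-^2$ and applying the FKG inequality, we get
\[
\int(2\tau^2+q)^2\,\Pi\,d\nu_\tau\ge\big[W(\tau)-\alpha(\tau)\big]E(\tau),
\qquad\alpha(\tau)=\int k_-^2\,d\nu_\tau .
\]

For the upper bound we use $q\le2\tau+4\tau^2$. Since $1/q$ is decreasing, the
FKG inequality also gives $\int\Pi\,d\nu_\tau\le E(\tau)\int d\nu_\tau$.
Expanding the square and using Eq.~(\ref{known}),
\[
\int(2\tau^2+q)^2\,\Pi\,d\nu_\tau
\le\big[2\tau+8\tau^2+\tau^2(1-b)\big]E=\big[W+4\beta\big]E .
\]
The Appendix shows that $\alpha\le0.01W$ and $4\beta\le0.15W$. Integration
over $\tau$ gives Eq.~(\ref{law}). \done

Both $\alpha/W$ and $\beta/W$ vanish as $\tau\to0$ and as $\tau\to\infty$. The
relation $\overline{T^2}\simeq\int WE\,d\tau$ therefore becomes exact when the
integral is dominated by times much shorter, or much longer, than $t_H$.

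\section{Relative variance. Comparison with the naive theory}

In units $t_H=1$ the naive response is
$\sum_nu_nv_n/(\omega-\omega_n+iy_n/2)$. The $\omega_n$ are GOE levels of
density $1/2\pi$, the $u_n,v_n$ are standard real Gaussians, and the widths
$y_n>0$ have a common law $\rho$. The amplitudes and widths are independent
of one another and of the levels. The decay curve is
$E_\rho(\tau)=\int e^{-y\tau}\rho(dy)$, and the mean power is
$\int E_\rho\,d\tau$. Averaging over the amplitudes gives
\begin{equation}
\overline{T^2}_\rho=\int\frac{18}{y^3}\,\rho(dy)
+\iint\rho(dy)\rho(dy')\int\frac{dx}{2\pi}\,R_2(x)f_{yy'}(x).
\label{naive}
\end{equation}
Here $R_2(x)=1-\int b(|\tau|)e^{ix\tau}d\tau\ge0$ is the two-level function
and, with $\bar y=(y+y')/2$,
\[
f_{yy'}(x)=\frac{4\bar y}{yy'(\bar y^2+x^2)}
+\operatorname{Re}\frac{2}{(\bar y+ix)^3}.
\]

\begin{theorem}
For every width distribution,
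$\overline{T^2}_\rho\le\int WE_\rho\,d\tau$. Suppose further that the model
(\ref{rfw}) has finite moments, and that for some $0\le\chi<1$
\begin{equation}
\int WE_\rho\,d\tau\le(1+\chi)\int WE\,d\tau,\qquad
\int E_\rho\,d\tau\ge(1-\chi)\int E\,d\tau .
\label{fit}
\end{equation}
Then the naive relative variance $V_\rho$ and the relative variance $V$ of
that model obey
\begin{equation}
1+V_\rho\le\frac{1+\chi}{0.99\,(1-\chi)^2}\,(1+V).
\label{nogo}
\end{equation}
\end{theorem}

\prf The Appendix shows that $f_{yy'}\le(f_{yy}+f_{y'y'})/2$ for every $x$.
Since $R_2\ge0$, the right side of Eq.~(\ref{naive}) is at most the average
over $\rho$ of
\[
\frac{18}{y^3}+\frac{2}{y^2}
-\int_0^\infty b(\tau)\Big(\frac4{y^2}+\tau^2\Big)e^{-y\tau}d\tau
=\int_0^\infty W(\tau)e^{-y\tau}d\tau .
\]
This is the first claim. The second follows from Eqs.~(\ref{law}) and
(\ref{fit}). \done

A naive theory that reproduces the two integrals in Eq.~(\ref{fit}) can thus
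exceed $1+V$ by about one percent at most. For $V\ge1$, an excess of 20\% in
$V$ is an excess of at least 10\% in $1+V$. Within the ergodic model,
therefore, the complexity of the modes cannot by itself produce the
discrepancy of Ref.~\cite{LWR}. An excess of that size requires a fitted
curve that misrepresents one of the two integrals, for example through its
initial value or its extrapolated tail.

Table II of Ref.~\cite{RFW} lists naive values 13--23\% above the
$\sigma$-model values. By Theorem 5 nearly all of this difference must come
from the fit or from the evaluation of the formulas. We have not recomputed
that table. We note only that its entries $6.80$, $6.81$, $6.78$ for one
channel with $\epsilon=1$ and $g=1,2,5$ show no trend toward the value $8.92$
that the same model gives at $g=\infty$.

\section{Conclusions}

For a structure with finitely many modes and isotropic Gaussian probes,
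passivity alone limits how smooth the transmission spectrum can be.
Theorem 2 gives this limit for the variance under TRI, in a band that carries
nearly all of the mean power. Corollary 1 gives it for the Laplace transform
of the distribution when the probes are complex. Matched waveguides attain
the variance bound asymptotically when $t_s\ge t_H/2$ or $t_H/2t_s$ is an
integer. We have not found the exact minimum between the integer points.

For ergodic structures described by Eq.~(\ref{rfw}), the mean square power can
be predicted from the decay curve and the modal density, within the limits of
Eq.~(\ref{law}), without knowledge of the loss channels. The constants $0.99$
and $1.15$ are not optimal. The cause of the ultrasonic discrepancy remains
unidentified, but Eq.~(\ref{law}) allows a direct test. A measured moment
outside this interval would exclude the model for every choice of dampers.

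\appendix

\section{Elementary estimates}

\emph{The bound on $\alpha$.} We have $k=2m^2\zeta-2\tau(2r-1)$. Thus $k<0$
requires $r>1/2$, and hence $\tau>1/2$ and $1+2m<2\tau$. Because
$2r-1\le r\le\tau$, in this region
\[
\frac{k_-}{\tau^2-m^2\zeta}\le\frac{2(2r-1)}{\tau}.
\]
Moreover
\[
\int_0^1\frac{m\,d\zeta}{\sqrt{(1-\zeta)[(1+m)^2-m^2\zeta]}}=\ln(1+2m).
\]
So $\alpha=0$ for $\tau\le1/2$, and otherwise
\[
\alpha\le\frac{2\ln2\tau}{\tau^2}\int_{1/2}^1r(1-r)(2r-1)^2dr
=\frac{\ln2\tau}{30\tau^2}.
\]
By Eq.~(\ref{known}), $W=8\tau^2+\int k^2d\nu_\tau\ge8\tau^2$. The maximum of
$\tau^{-4}\ln2\tau$ is $4/e$. Hence $\alpha/W\le1/(60e)<0.01$.

\emph{The bound on $\beta$.} We first check that $b(\tau)\le(1+\tau)^{-2}$.
For $\tau\le1$ this follows from
\[
\ln(1+2\tau)\le\frac{2\tau(3+\tau)}{3+4\tau}\le\frac{\tau(3+2\tau)}{(1+\tau)^2}.
\]
For $\tau\ge1$ it follows from
$b=\sum_{j\ge1}(2\tau)^{-2j}/(2j+1)\le1/(12\tau^2-3)$. Consequently
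$\tau b\le1/4$ and $\beta\le\tau-\ln(1+\tau)\le\tau^2/(2+\tau)$.

By Eq.~(\ref{W}), the inequality $4\beta\le0.15W$ is the same as
$\frac{92}{3}\beta\le9\tau^2+2\tau-\tau^2b$. It therefore holds if
$9\tau^2-\frac{131}{12}\tau+\frac72\ge0$. This quadratic has negative
discriminant.

\emph{The inequality for $f_{yy'}$.} By scaling take $y,y'=1\pm\sqrt d$ with
$0\le d<1$. Put $z=1+ix$ and $a=|z|^2\ge1$. Direct calculation gives
\[
\frac{f_{yy}+f_{y'y'}}2-f_{yy'}
=\frac{4d\,(a+4-d)}{(1-d)\,a\,|z^2-d|^2}
+2d\operatorname{Re}\frac{(z^2-d)(6z^2+3d)+4d^2}{z^3(z^2-d)^3}.
\]
Since $|z^2-d|\ge1-d$, the first term dominates the modulus of the second
provided that
\[
6a(1-d)+3d+d^2\le2\sqrt a\,(a+4-d).
\]
The left side is convex in $d$ and the right side is linear, so it suffices to
check the endpoints. At $d=0$ the inequality follows from $a+4\ge4\sqrt a$. At
$d=1$ it reads $4\le2\sqrt a\,(a+3)$, which holds because $a\ge1$.

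\end{document}
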